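\documentclass[aps,physrev,twocolumn]{revtex4-2}

\usepackage{amsthm, amsmath, amsfonts}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]

\begin{document}

\title{Random zero-sum sets: A short proof for the multiple-squares dihedral StateHSP}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The multiple-squares state hidden subgroup problem asks for the involution in $\mathcal{D}_4^N$ that stabilizes an unknown state. The main theorem of Lee, Gross, Fukami and Jiang states that $O(\varepsilon^{-2}(N^2+\log(N/\delta)))$ copies suffice, where $\varepsilon$ is the promise gap and $\delta$ is the failure probability. We give a short, self-contained proof, with the bound $O(\varepsilon^{-1}(N^2+\log(1/\delta)))$. Like them, we Fourier sample on a set of copies whose parities sum to zero, but we draw this set uniformly at random. The non-abelian part of the analysis then reduces to one application of the binomial theorem. The same argument covers arbitrary representations.
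\end{abstract}

\maketitle

\section{Introduction}

Since Simon's algorithm~\cite{Simon}, the hidden subgroup problem (HSP) has been a main source of quantum speed-ups. In its state version, the subgroup is hidden by a quantum state instead of a function.

\begin{defn}[StateHSP~\cite{BGW}]
Let $U$ be a unitary representation of a finite group $G$, and let $0<\varepsilon\leq1$. For a state $|\Psi\rangle$, write
\begin{equation}
f(g)=\langle\Psi|U(g)|\Psi\rangle .
\end{equation}
The state hides the subgroup $H\leq G$ if $U(g)|\Psi\rangle=|\Psi\rangle$ for $g\in H$, and $|f(g)|\leq1-\varepsilon$ for $g\notin H$. The task is to find $H$ from copies of $|\Psi\rangle$.
\end{defn}

Fourier sampling settles the abelian case~\cite{BGW,HEC}. Lee, Gross, Fukami and Jiang~\cite{LGFJ} solved a non-abelian case, in which $G$ is a product of $N$ copies of the symmetry group of a square. They measure the center of $G$ on many copies, select copies whose outcomes cancel, and Fourier sample the selected copies over an abelian quotient of $G$. Most of their proof is spent showing that enough of the promise survives the selection.

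We avoid that work by changing the selection rule. Among $M$ copies, at least a $2^{-N}$ fraction of all subsets have cancelling outcomes, whatever those outcomes are. So if we pick a cancelling subset uniformly, every event is at most $2^N$ times as likely as it would be for a completely random subset. A completely random subset is independent of the outcomes, and its statistics follow directly from $f$. The factor $2^N$ is affordable because it is the order of the center.

\subsection*{Outline of work}

Section~\ref{sec:setup} states the problem and reviews earlier solutions. Sections~\ref{sec:prelims} and~\ref{sec:algo} fix notation and give the algorithm. Section~\ref{sec:main} derives the main theorem from three propositions, which Sec.~\ref{sec:proofs} proves. The key step is Eq.~\eqref{eq:key}. Section~\ref{sec:general} treats other representations.

\section{Setup}\label{sec:setup}

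\subsection{Problem and motivation}

Throughout, $G=\mathcal{D}_4^N$, where
\begin{equation}
\mathcal{D}_4=\langle r,s: r^2=s^4=e,\ rsr=s^{-1}\rangle ,
\end{equation}
and $r_n,s_n$ generate the $n$th factor. In the \textit{doubled representation}, this factor acts on its own pair of qubits, called site $n$, by
\begin{equation}
U(r_n)=X\otimes X,\quad U(s_n)=e^{i\pi Z/4}\otimes e^{i\pi Z/4}.
\end{equation}

\begin{defn}[Multiple-Squares StateHSP~\cite{LGFJ}]\label{def:problem}
A state $|\Psi\rangle$ on $2N$ qubits hides $H=\{e,h\}$ in the doubled representation, where $h^2=e$. Find $h$.
\end{defn}

We allow $h=e$. The candidates for $U(h)$ are, up to sign, doubled Pauli strings conjugated by $T$ gates in unknown places. The problem is therefore a basic case of learning a non-Pauli stabilizer. It also arises in Hamiltonian spectroscopy~\cite{LGFJ}.

\subsection{Connection to previous solutions}

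Combining registers so that their measured labels cancel is the idea behind Kuperberg's sieve~\cite{Kuperberg}. It was applied to the ordinary HSP on $\mathcal{D}_4^N$ in Refs.~\cite{AMR,Bacon}. Imran and Ivanyos~\cite{II} use zero-sum subsequences in nilpotent groups to find the image of $H$ in the abelian quotient, and then descend to a subgroup. We follow this plan, using the parity and Bell measurements of Ref.~\cite{LGFJ}.

The analysis in Ref.~\cite{LGFJ} takes absolute values inside each parity sector, and the resulting bound cannot isolate the image of $h$ in the quotient. The authors compensate with a notion of good null space, a maximal rotation subroutine, several commutation lemmas, and an anti-concentration bound for the parities. They also treat central $h$ separately. None of these steps is needed here.

Two later works recover the result from more general theories. Holt and Subramanian~\cite[Sec.~10.1.2]{HS} apply a theorem on central extensions with bilinear cocycles, and obtain $O((N^2+N\log(1/\delta))/\varepsilon)$ copies for any representation. The linear dependence on $1/\varepsilon$ is thus already known. Epperly, Lee and Surti~\cite{ELS} handle a class of nilpotent groups, including arbitrary hidden subgroups of $\mathcal{D}_4^N$. They use a kernel--projection--lift recursion, in which a promise gap must be maintained throughout. Our proof uses no cocycles and constructs no StateHSP instance on the quotient, so it has no gap to transfer. This comparison rests on the results and outlines stated in those works. What we offer is the short analysis, and we claim no priority for any individual step of the algorithm.

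Two further ideas are borrowed. The near-uniformity of random subset sums, which motivates our selection rule, goes back to Erd\H{o}s and R\'enyi~\cite{ER}. For exponentially small $\delta$ we use the exhaustive search of Ettinger, H{\o}yer and Knill~\cite{EHK}, with its proof included.

\section{Representation preliminaries}\label{sec:prelims}

\textit{The abelian quotient -- } Each of the $8^N$ elements of $G$ has a unique form $g=\prod_n r_n^{t_n}s_n^{2v_n+w_n}$ with $t,v,w\in\mathbb{Z}_2^N$. The map $g\mapsto\bar g=(t,w)$ is a homomorphism onto $\mathbb{Z}_2^{2N}$. Its kernel is the center $\langle s_1^2,\dots,s_N^2\rangle$. Each $y\in\mathbb{Z}_2^{2N}$ gives a character $\chi_y(g)=(-1)^{y\cdot\bar g}$ of $G$.

\medskip

\textit{Subsets of copies -- } Given $M$ copies and $S\subseteq\{1,\dots,M\}$, let $U_S(g)$ act as $U(g)$ on the copies in $S$ and as the identity on the rest. Averaging a unitary representation over the group gives the orthogonal projector onto its fixed vectors. Applied to $\chi_yU_S$, this shows that
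\begin{equation}\label{eq:projector}
P_{S,y}=8^{-N}\sum_{g\in G}\chi_y(g)\,U_S(g)
\end{equation}
projects onto the vectors on which every $U_S(g)$ acts as the scalar $\chi_y(g)$.

\medskip

\textit{Parity measurements -- } The operators $U(s_n^2)$ are commuting involutions. Measuring them on one copy gives eigenvalues $(-1)^{\pi_n}$, and we call $\pi\in\mathbb{Z}_2^N$ the \textit{parity} of that copy. On $M$ copies, let $\Pi_{\boldsymbol\pi}$ be the projector for the parities $\boldsymbol\pi=(\pi^1,\dots,\pi^M)$. Because each $s_n^2$ is central, $\Pi_{\boldsymbol\pi}$ commutes with every $U_S(g)$, and hence with every $P_{S,y}$.

\medskip

\textit{Zero-sum sets -- } Let $\ker\boldsymbol\pi$ be the family of sets $S$, including the empty set, with $\sum_{m\in S}\pi^m=0$. These correspond to the Bell-resolvable sets of Ref.~\cite{LGFJ}. Their indicator vectors form the kernel of an $N\times M$ binary matrix, so
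\begin{equation}\label{eq:count}
|\ker\boldsymbol\pi|\geq2^{M-N}\quad\text{for every }\boldsymbol\pi .
\end{equation}
If $S\in\ker\boldsymbol\pi$, then each $U_S(s_n^2)$ is the identity on the range of $\Pi_{\boldsymbol\pi}$. On that range $U_S$ therefore factors through $\mathbb{Z}_2^{2N}$, and the operators $U_S(r_n),U_S(s_n)$ are commuting involutions.

\section{Algorithm}\label{sec:algo}

\subsection{The random zero-sum algorithm}

\begin{enumerate}
\item Set $K=\mathbb{Z}_2^{2N}$. While $|K|>2$, obtain $y$ by \textbf{character sampling} and replace $K$ by $\{x\in K:y\cdot x=0\}$.
\item Now $K=\{0,(t,w)\}$. Return the result of \textbf{abelian learning} on
\begin{equation}
A_w=\langle r_ns_n^{w_n},\,s_n^2:1\leq n\leq N\rangle\cong\mathbb{Z}_2^{2N}.
\end{equation}
\end{enumerate}

\subsection{Subroutines}\label{ssec:sub}

\begin{defn}[Character sampling]
Take $M=\lceil5N/\varepsilon\rceil$ fresh copies.
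\begin{enumerate}
\item Measure their parities $\boldsymbol\pi$.
\item Choose $S$ uniformly at random from $\ker\boldsymbol\pi$.
\item Measure $U_S(r_n)$ and $U_S(s_n)$ for all $n$, with outcomes $(-1)^{q_n}$ and $(-1)^{p_n}$. Return $y=(q,p)$.
\end{enumerate}
\end{defn}

\begin{defn}[Abelian learning]
Take $L=\lceil2\varepsilon^{-1}\ln(2\cdot4^N/\delta)\rceil$ fresh copies. On each, measure the commuting involutions $U(r_ns_n^{w_n})$ and $U(s_n^2)$ for all $n$. The outcomes on one copy define a character of $A_w$. If the common kernel of the $L$ characters has exactly one element other than $e$, return it. Otherwise return $e$.
\end{defn}

All the classical processing, including the choice of $S$, is linear algebra over $\mathbb{Z}_2$ and takes polynomial time.

\medskip

\textit{The circuits have constant depth -- } As in Ref.~\cite{LGFJ}, we allow classical computation between measurements. To measure $U(s_n^2)=-Z\otimes Z$, apply a CNOT within the site and measure its target. The group then acts on the remaining qubit by
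\begin{equation}\label{eq:qubit}
r_n\mapsto X,\qquad s_n\mapsto(iZ)^{\pi_n}.
\end{equation}
Abelian learning measures $X(iZ)^{\pi_nw_n}\in\{X,Y\}$ on this qubit.

In character sampling, for each $n$ an even number of copies $m\in S$ have $\pi^m_n=1$. Pair up their site-$n$ qubits and measure $X\otimes X$ and $-Z\otimes Z$ on each pair, which is a Bell measurement. Measure $X$ at site $n$ of the other copies in $S$. By Eq.~\eqref{eq:qubit}, the product of the $X$-type outcomes is the value of $U_S(r_n)$, and the product of the $-Z\otimes Z$ outcomes is the value of $U_S(s_n)$. All these pairs and single qubits are disjoint, so they can be measured in parallel.

\section{Main theorem and supporting results}\label{sec:main}

\begin{thm}[Multiple-Squares StateHSP]\label{thm:main}
Let $0<\delta<1$ and $B=\varepsilon^{-1}(N^2+\log(1/\delta))$. The problem of Def.~\ref{def:problem} can be solved with probability greater than $1-\delta$ using $O(B)$ copies. More precisely:
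\begin{enumerate}
\item[(a)] The algorithm of Sec.~\ref{sec:algo} achieves this success probability with constant-depth circuits, using $O(B)$ copies and $\mathrm{poly}(B)$ time in expectation.
\item[(b)] A version with a cutoff on Step~1 achieves it with $O(B)$ copies in the worst case and $\mathrm{poly}(B)$ expected time. If $\delta\geq2\cdot8^{-N}$, every run has constant depth and takes $\mathrm{poly}(B)$ time. For smaller $\delta$, this holds outside a branch of probability at most $8^{-N}$.
\end{enumerate}
\end{thm}

Since $B\leq\varepsilon^{-2}(N^2+\log(N/\delta))$, this gives the bound of Ref.~\cite[Thm.~1]{LGFJ} for all $N$, $\varepsilon$ and $\delta$.

\medskip

\textit{No character is too likely -- } The first proposition carries the non-abelian part of the argument.

\begin{prop}\label{prop:flat}
The output $y$ of character sampling always satisfies $y\cdot\bar h=0$. Each value of $y$ has probability at most $3\cdot4^{-N}$.
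\end{prop}

\textit{An abelian subgroup suffices -- } The second is the standard guarantee for abelian Fourier sampling~\cite{HEC}.

\begin{prop}\label{prop:abelian}
If $h\in A_w$, then abelian learning returns $h$ with probability greater than $1-\delta/2$.
\end{prop}

\textit{Long runs can be cut off -- } The third is needed only in part~(b), and only when $\delta<2\cdot8^{-N}$.

\begin{prop}\label{prop:search}
An exhaustive search finds $h$ with probability at least $1-\delta/2$, using $O(B)$ copies and $8^N\mathrm{poly}(B)$ time.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J\leq\mathbb{Z}_2^{2N}$ be a subspace with four elements. Exactly $4^N/4$ vectors are orthogonal to $J$, so Prop.~\ref{prop:flat} gives
\begin{equation}\label{eq:plane}
\Pr[y\perp J]\leq3/4 .
\end{equation}
While $|K|>2$, the space $K$ contains such a $J$, so each round of Step~1 halves $K$ with probability at least $1/4$. Fewer than $2N$ halvings are needed. The expected number of rounds is thus at most $8N$, and the expected number of copies is at most $8NM+L=O(B)$.

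By Prop.~\ref{prop:flat}, $\bar h$ stays in $K$, so at the end $\bar h\in\{0,(t,w)\}$. If $\bar h=0$, then $h$ is central and lies in $A_w$. Otherwise the $n$th component of $h$ is $r_n^{t_n}s_n^{w_n}$ times a power of $s_n^2$. Where $t_n=0$, the condition $h^2=e$ forces $w_n=0$. So again $h\in A_w$. Proposition~\ref{prop:abelian} and the circuits of Sec.~\ref{ssec:sub} now give~(a).

For (b), note that the rounds are independent and that there are at most $16^N$ subspaces $J$. By Eq.~\eqref{eq:plane} and a union bound,
\begin{equation}\label{eq:tail}
\Pr[\,|K|>2\text{ after }T\text{ rounds}\,]\leq16^N(3/4)^T .
\end{equation}
For $T=17N$ this is at most $8^{-N}$. Cut off Step~1 if it is unfinished after $17N$ rounds. If $\delta\geq2\cdot8^{-N}$, give up in that event, which adds at most $\delta/2$ to the error. For smaller $\delta$, run the search of Prop.~\ref{prop:search} on fresh copies in that event. Each branch then errs with probability at most $\delta/2$, and the search adds at most $8^{-N}\cdot8^N\mathrm{poly}(B)$ to the expected time. In both cases every run uses at most $17NM+O(B)=O(B)$ copies.
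\end{proof}

\textit{Remark on very small $\delta$ -- } The exhaustive search does not have constant depth. If every run must have constant depth and polynomial time, one can instead give up after $T=O(N+\log(1/\delta))$ rounds. By Eq.~\eqref{eq:tail}, this works for every $\delta$ with $O(N(N+\log(1/\delta))/\varepsilon)$ copies in the worst case, matching Ref.~\cite{HS}. Under those stricter requirements we do not remove the term $N\log(1/\delta)$. The argument of Ref.~\cite{LGFJ} does not remove it either. It is written for fixed $\delta$, and it calls for $\varepsilon^{-1}(N+\log(1/\delta))$ Bell-resolvable sets, each drawn from more than $N$ copies.

\section{Proofs}\label{sec:proofs}

\subsection{No character is too likely}

\begin{proof}[Proof of Prop.~\ref{prop:flat}]
Let $\Phi=|\Psi\rangle^{\otimes M}$. The operator $U_S(h)$ fixes $\Phi$ and commutes with $\Pi_{\boldsymbol\pi}$, so it fixes $\Pi_{\boldsymbol\pi}\Phi$. Its measured value $\chi_y(h)$ is therefore $1$, which is the first claim.

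For the second, fix $y$. Then
\begin{equation}\label{eq:key}
\begin{aligned}
\Pr[y]
&=\sum_{\boldsymbol\pi}\frac{1}{|\ker\boldsymbol\pi|}\sum_{S\in\ker\boldsymbol\pi}\|P_{S,y}\Pi_{\boldsymbol\pi}\Phi\|^2\\
&\leq2^{N-M}\sum_{\text{all }S}\ \sum_{\boldsymbol\pi}\|\Pi_{\boldsymbol\pi}P_{S,y}\Phi\|^2\\
&=2^{N-M}\sum_{\text{all }S}\langle\Phi|P_{S,y}|\Phi\rangle\\
&=4^{-N}\sum_{g\in G}\chi_y(g)\,2^{-M}\sum_{\text{all }S}f(g)^{|S|}\\
&=4^{-N}\sum_{g\in G}\chi_y(g)\left(\frac{1+f(g)}{2}\right)^{M}.
\end{aligned}
\end{equation}
The first line is the Born rule. The second applies Eq.~\eqref{eq:count}, commutes the projectors, and adds nonnegative terms. The third uses $\sum_{\boldsymbol\pi}\Pi_{\boldsymbol\pi}=I$, the fourth inserts Eq.~\eqref{eq:projector}, and the fifth is the binomial theorem.

In the last sum, the elements of $H$ contribute at most $2$. By the promise, every other term has modulus at most $(1-\varepsilon/2)^M\leq e^{-5N/2}\leq8^{-N}$, and there are fewer than $8^N$ such terms. Hence $\Pr[y]\leq3\cdot4^{-N}$.
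\end{proof}

\subsection{An abelian subgroup suffices}

\begin{proof}[Proof of Prop.~\ref{prop:abelian}]
The value of a sampled character at $g\in A_w$ is the outcome of measuring $U(g)$ on $|\Psi\rangle$. It equals $+1$ with probability $(1+f(g))/2$. Thus $H$ always lies in the common kernel, while each $g\in A_w\setminus H$ lies in it with probability at most $(1-\varepsilon/2)^L\leq4^{-N}\delta/2$. There are fewer than $4^N$ such $g$.
\end{proof}

\subsection{Long runs can be cut off}

\begin{proof}[Proof of Prop.~\ref{prop:search}]
We follow Ref.~\cite{EHK}. Let $\eta=8^{-N}\delta/4$, $L'=\lceil4\varepsilon^{-1}\ln(1/\eta)\rceil=O(B)$, and $\Phi=|\Psi\rangle^{\otimes L'}$. Go through the elements $g$ of order two, measuring $\{Q_g,I-Q_g\}$ on these same copies, where
\begin{equation}
Q_g=\left(\frac{I+U(g)}{2}\right)^{\otimes L'}.
\end{equation}
Return the first $g$ with outcome $Q_g$, or $e$ if there is none. Each measurement takes $O(NL')$ gates: run a Hadamard test coherently on each copy, measure only whether all passed, and uncompute.

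We have $Q_h\Phi=\Phi$, and $\|Q_g\Phi\|\leq(1-\varepsilon/2)^{L'/2}\leq\eta$ for $g\notin H$. The correct sequence of outcomes therefore corresponds to projectors $E_1,\dots,E_k$, with $k\leq8^N$, each of which moves $\Phi$ by at most $\eta$. Telescoping gives
\begin{equation}
\|E_k\cdots E_1\Phi-\Phi\|\leq\sum_{j=1}^k\|E_j\Phi-\Phi\|\leq\delta/4 .
\end{equation}
So this sequence occurs with probability at least $(1-\delta/4)^2\geq1-\delta/2$.
\end{proof}

\section{Extension to Arbitrary Representations}\label{sec:general}

The doubled representation was used only to build circuits. The success probabilities and copy bounds above hold for every unitary representation of $G$.

For efficient circuits, Ref.~\cite{LGFJ} takes $U=R^{\otimes N}$, with $R$ any representation of $\mathcal{D}_4$, and assumes access to a partial Fourier transform on each site. This transform brings $R(r^ts^k)$ to the form
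\begin{equation}
\sum_{\alpha,\sigma,\pi}|\alpha,\sigma,\pi\rangle\langle\alpha,\sigma,\pi|\otimes X^t(iZ)^{k(2\sigma+\pi)},
\end{equation}
where $\sigma,\pi$ are bits and $\alpha$ is a multiplicity label.

\begin{thm}[General Multiple-Squares StateHSP]
Theorem~\ref{thm:main} holds for $U=R^{\otimes N}$, with the partial Fourier transform and its inverse counted as gates.
\end{thm}

\begin{proof}
Apply the transform at each site, and measure $\sigma$ whenever $\pi$ is measured. The extra measurement commutes with the group action and is ignored when choosing $S$, so it changes none of the distributions above. Equation~\eqref{eq:qubit} becomes $r_n\mapsto X$, $s_n\mapsto(-1)^{\sigma_n}(iZ)^{\pi_n}$. The same $X$, $Y$ and Bell measurements therefore apply, with known signs on their outcomes. In the transformed basis a controlled $R(g)$ is a four-qubit gate, which provides the Hadamard tests for Prop.~\ref{prop:search}.
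\end{proof}

For fixed $\delta$ this uses $O(N^2/\varepsilon)$ copies, and so implies the second theorem of Ref.~\cite{LGFJ}.

\section{Conclusion}

Choosing the zero-sum set at random lets us sum over the parity outcomes before invoking the promise. We never need to know how the parities are distributed, whether they span $\mathbb{Z}_2^N$, or whether the projected states have a gap. One question that we leave open is whether constant depth, polynomial time and $O(B)$ copies can all be guaranteed on every run when $\log(1/\delta)\gg N$.

\end{document}
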